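\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Global convergence of soft-min load balancing\\
under a network-independent bound on setup delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fluid model in which dispatchers split tasks among server pools by a soft minimum, with temperature $\epsilon$, of setup time plus queueing delay. Paganini and Goldsztajn proved global convergence of this rule with the setup delays removed from the dynamics. We restore these delays, and also allow outdated queue information. For constant, strictly feasible demand, we prove that all trajectories converge if setup time plus information age never exceeds $\epsilon$. The condition does not involve the topology, the number of pools, the capacities or the arrival rates. The theorem extends to bounded, uniformly positive, time-varying arrival rates that admit a constant equilibrium with an unsaturated pool, on a connected network. In that class the bound is best possible. For constant rates and ages, the best network-independent bound for local stability of nondegenerate equilibria is $\pi\epsilon/2$. The global proof rests on a dissipation inequality with exponential weights, valid however large the overload of a pool.

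\medskip
\noindent\textit{Key words:} load balancing, setup delays, delay-differential equations, global convergence, passivity.
\end{abstract}

\section{Introduction}

A task sent to a remote data center must travel, or wait for its data, before it joins a queue. The queue length that guided the decision was measured earlier still. In the meantime, other dispatchers keep sending work to the same apparently idle servers. The resulting oscillations are well known \cite{mitz}, and the usual remedy is to randomize the decisions. It is natural to ask how much randomization is enough, and whether the answer deteriorates as the system grows.

Paganini and Goldsztajn \cite{pg} give a convenient model for this question. Tasks of type $i$ need a setup time $\tau_{ij}$ to reach pool $j$, where they may have to wait a time $\mu_j$. The myopic policy of \cite{pg} routes them in proportions $e^{-(\tau_{ij}+\mu_j)/\epsilon}$. The corresponding delay-differential equation appears in \cite[Remark 1]{pg}, but convergence is proved only for the equation without delays, and the authors warn that the true system may oscillate. Their second policy assumes exponential setup times, and requires that pools learn of each task at the instant it is dispatched.

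Here we analyze the myopic policy with the delays in place. Let $T$ bound the sum of a setup time and the age of the queue information. Our results are as follows.
\begin{itemize}
\item If $T\le\epsilon$, every trajectory converges, on any network with constant, strictly feasible demand (Theorem \ref{th.global}). Setup times may have any distributions, and ages may vary arbitrarily, within this bound. Arrival rates may also vary, between positive bounds, provided that the network is connected and has a constant equilibrium with an unsaturated pool.
\item In this generality the bound is exact. For every $T>\epsilon$ there is a network with periodic arrival rates that has both such an equilibrium and a nonconstant periodic solution (Theorem \ref{th.sharp}).
\item For constant rates and ages, equilibria with no queue exactly at capacity are locally stable if $T<\pi\epsilon/2$, and this constant is also best possible (Theorem \ref{th.local}).
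\end{itemize}
The convergence and stability theorems hold with a separate gain at each pool, chosen from that pool's own delay bound. We also obtain global convergence for the exponential setups of \cite{pg} when all means are at most $\epsilon/4$. Finally, a virtual queue removes waiting at the pools for any $\epsilon$, using only delayed signals.

The difficulty lies in obtaining a bound that is free of network parameters. Far from equilibrium, a small pool can attract the entire demand. An argument based on a global Lipschitz constant therefore yields a delay bound that shrinks with the ratio of total demand to smallest capacity. We avoid this by weighting price deviations exponentially. With these weights each dispatcher is lossless, and each pool is dissipative at every level of overload.

Logit routing with delayed information has been studied for parallel infinite-server queues, chiefly through linearization and bifurcation analysis \cite{prw,doldo,abe}. For bipartite networks with latencies, \cite{bmw} proves local stability of a policy that updates routing probabilities by gradient steps, and \cite{dlb} gives global guarantees for policies of that type. Those dispatchers carry an internal state, whereas the rule considered here has none. The goal of stability conditions that hold on every network comes from congestion control \cite{pdl,vinn}, where they were obtained for linearized models. The decomposition into passive components is also borrowed from that field \cite{wen}. A limiting case of our system is Wright's scalar equation \cite{wright}, whose global stability up to $\pi/2$ was established in \cite{vdb} with computer assistance.

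Section \ref{sec.model} introduces the model. Section \ref{sec.global} contains the convergence theorem and its main inequalities, and Section \ref{sec.sharp} shows how far the delay bound can go. Virtual queues are treated in Section \ref{sec.virtual}, followed by an example in Section \ref{sec.example} and conclusions in Section \ref{sec.concl}. Three proofs are completed in the appendices.

\section{Fluid model with setup delays}\label{sec.model}

There are $m$ task types and $n$ pools. The admissible pairs $(i,j)$ form a connected bipartite graph, and sums range over admissible pairs only. In \cite{pg} this graph is complete; a disconnected graph can be treated one component at a time. Pool $j$ has $c_j>0$ servers of unit rate and holds $q_j(t)$ tasks. Type $i$ arrives at rate $r_i(t)$, a Borel function on $\mathbb{R}$ that is bounded above and bounded away from zero.

A task of type $i$ sent to pool $j$ has a setup time with distribution $F_{ij}$ and mean $\tau_{ij}$. At time $t$, dispatcher $i$ knows the state of pool $j$ at time $t-\theta_{ij}(t)$, where the \emph{age} $\theta_{ij}\ge0$ is a Borel function. Given $\epsilon>0$ and gains $\kappa_j>0$, the dynamics are
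\begin{subequations}\label{eq.dyn}
\begin{align}
\dot q_j(t)&=\sum_i\int x_{ij}(t-s)\,F_{ij}(ds)-\min(q_j(t),c_j),\label{eq.q}\\
\mu_j(t)&=[q_j(t)/c_j-1]^+,\\
x_{ij}(t)&=r_i(t)\,\frac{\exp\big(-\tau_{ij}/\epsilon-\kappa_j\mu_j(t-\theta_{ij}(t))\big)}
{\sum_k\exp\big(-\tau_{ik}/\epsilon-\kappa_k\mu_k(t-\theta_{ik}(t))\big)}.\label{eq.x}
\end{align}
\end{subequations}
The myopic system of \cite{pg}, with its delays retained, has $\kappa_j=1/\epsilon$, $\theta_{ij}=0$ and $F_{ij}$ concentrated at $\tau_{ij}$.

Except in Proposition \ref{pr.exp}, delays are bounded. We fix numbers $T_j>0$ such that
\[
s+\theta_{ij}(t)\le T_j\quad\text{for all $i$, all $t$ and all $s$ in the support of $F_{ij}$},
\]
and let $T=\max_jT_j$. An initial condition consists of continuous $q_j\ge0$ on $[-T,0]$ and bounded Borel $x_{ij}\ge0$ on $[-T,0)$. The right-hand side is bounded, and globally Lipschitz in the history of $q$. Hence there is a unique solution for $t\ge0$, which is nonnegative and Lipschitz.

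An \emph{equilibrium} is a constant solution $q^*$. Let $\mu^*$ be its queueing delays and $\delta^*_{ij}>0$ its routing fractions, and put $x^*_{ij}(t)=r_i(t)\delta^*_{ij}$. The equilibrium condition reads
\begin{equation}\label{eq.equil}
\sum_i\int x^*_{ij}(t-s)\,F_{ij}(ds)=\rho_jc_j\quad\text{a.e.},\qquad \rho_j:=\min(q_j^*/c_j,1)\in(0,1].
\end{equation}
We call pool $j$ \emph{full} if $\rho_j=1$ and \emph{slack} if $\rho_j<1$. For time-varying rates, \eqref{eq.equil} is a restriction: the mix of types may change, but the total load of each pool at $\mu^*$ may not.

For constant rates, equilibria are described by the problem
\begin{equation}\label{eq.opt}
\min_{X\ge0}\ \sum_{i,j}\tau_{ij}x_{ij}+\epsilon\sum_{i,j}x_{ij}\log\frac{x_{ij}}{r_i}
\quad\text{subject to}\quad\sum_jx_{ij}=r_i,\quad\sum_ix_{ij}\le c_j.
\end{equation}
The demand is \emph{strictly feasible} if some feasible $X$ satisfies all capacity constraints strictly. The next statement is essentially \cite[Theorem 2]{pg}.

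\begin{proposition}\label{pr.eq}
For constant, strictly feasible demand, \eqref{eq.dyn} has an equilibrium with a slack pool, whose rates $X^*$ solve \eqref{eq.opt}. The setup cost $\sum\tau_{ij}x^*_{ij}$ exceeds its minimum over the feasible set by at most $\epsilon\log n\sum_ir_i$.
\end{proposition}

\begin{proof}
Let $X^*$ be optimal, with capacity multipliers $\nu_j\ge0$. Minimizing the Lagrangian shows that $x^*_{ij}$ is proportional to $e^{-(\tau_{ij}+\nu_j)/\epsilon}$ for each $i$. Set $\mu_j^*=\nu_j/(\epsilon\kappa_j)$ and $q_j^*=\sum_ix^*_{ij}+c_j\mu^*_j$. This is an equilibrium by complementary slackness, and some pool is slack because $\sum_ir_i<\sum_jc_j$. The entropy term in \eqref{eq.opt} lies between $-\epsilon\log n\sum_ir_i$ and $0$, which gives the last claim.
\end{proof}

\section{Myopic balancing under delay}\label{sec.global}

Our main result is the following.

\begin{theorem}\label{th.global}
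Assume that \eqref{eq.dyn} has an equilibrium $q^*$ with at least one slack pool, and that
\begin{equation}\label{eq.cond}
\kappa_jT_j\le1\quad\text{for all }j.
\end{equation}
Then every solution satisfies $q(t)\to q^*$ and $x_{ij}(t)-x^*_{ij}(t)\to0$.
\end{theorem}

For the rule of \cite{pg}, condition \eqref{eq.cond} is $T\le\epsilon$. We now derive one identity for dispatchers and one inequality for pools. They are combined in Appendix \ref{app.global}.

\subsection{Dispatchers are lossless}

Define the price deviations and the relative rates
\[
v_j=\kappa_j(\mu_j-\mu_j^*),\qquad \hat v_{ij}(t)=v_j(t-\theta_{ij}(t)),\qquad a_{ij}=x_{ij}/x^*_{ij}.
\]
For $t\ge0$, the routing rule \eqref{eq.x} becomes
\begin{equation}\label{eq.a}
a_{ij}=e^{\lambda_i-\hat v_{ij}},\qquad \lambda_i:=-\log\sum_k\delta^*_{ik}e^{-\hat v_{ik}}.
\end{equation}
Introduce the functions
\[
h(v)=1-e^{-2v},\qquad \Psi(a,v)=(a-1)\,h(v+\log a),\qquad \ell(a)=\frac{(a-1)^2}{a},
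\]
for $a>0$, and note that $\ell$ is convex. The \emph{supply} on the pair $(i,j)$ is
\[
p_{ij}:=x^*_{ij}\Psi(a_{ij},\hat v_{ij})=(x_{ij}-x^*_{ij})\,h(\lambda_i).
\]
Both $x_{ij}$ and $x^*_{ij}$ sum to $r_i$ over $j$, so
\begin{equation}\label{eq.lossless}
\sum_jp_{ij}(t)=0\quad\text{for all $i$ and all }t\ge0.
\end{equation}
Moreover $p_{ij}$ is bounded, since $\lambda_i\ge-\max_k\kappa_k\mu_k^*$.

\subsection{An inequality along price paths}

The supply of a task depends on the price seen at dispatch, whereas its effect on the pool depends on the price at arrival. The following lemma compares the two, with no restriction on the size of $a$ or on how fast the price rises. It is the heart of the proof.

\begin{lemma}\label{le.path}
There is a continuous function $\beta$ on $(0,\infty)$, positive except at $a=1$, with the following property. Let $0\le\sigma\le1$, let $v$ be absolutely continuous on $[0,\sigma]$ with $\dot v>-1$ a.e., and put $A=\int_0^\sigma e^{-2v}\ell(1+\dot v)\,dt$. Then, for all $a>0$,
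\begin{equation}\label{eq.path}
\Psi(a,v(0))+A\ \ge\ (a-1)\,h(v(\sigma))+e^{-2v(\sigma)}\big(\ell(a)+\beta(a)\big).
\end{equation}
If $v(\sigma)=0\le v(0)$, then also $A\ge v(0)^2$.
\end{lemma}

\begin{proof}
Put $w=1-1/a<1$. Since $(a-1)/a^2=w-w^2$ and $a-1-\ell(a)=w$, inequality \eqref{eq.path} is equivalent to
\begin{equation}\label{eq.pathw}
A\ \ge\ (w-w^2)\,e^{-2v(0)}-(w-\beta(a))\,e^{-2v(\sigma)}.
\end{equation}
For $\eta<1/2$ let $u(\eta)=1-\sqrt{1-2\eta}$, so that $\eta=u-u^2/2$. Consider the equation
\[
\dot\eta=u(\eta)^2,\qquad \eta(0)=w-w^2\le1/4.
\]
If $w=0$, then $\eta\equiv0$. We claim that for $w\ne0$ the solution exists on $[0,1]$ and $\eta(1)<w$.

The derivative of $u^{-2}$ with respect to $\eta$ is $-2/(u^3(1-u))$. It increases on $u<0$ and on $0<u<3/4$. Thus $u^{-2}$ is strictly convex in $\eta$ on $(-\infty,0)$ and on $(0,15/32]$. If $w\le15/32$, the interval $[w-w^2,w]$ lies in one of these sets. It has length $w^2$, and $u=w$ at its midpoint $w-w^2/2$. By Jensen's inequality, the time needed to cross it is
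\[
\int_{w-w^2}^{w}\frac{d\eta}{u(\eta)^2}>\frac{w^2}{w^2}=1.
\]
If $w>15/32$, the time needed to reach $15/32$ is at least
\[
\int_{1/4}^{15/32}\frac{d\eta}{u(\eta)^2}=\int_{1-1/\sqrt2}^{3/4}\frac{1-u}{u^2}\,du
=\frac23+\sqrt2-\log\frac{3(2+\sqrt2)}{4}>1,
\]
because $2/3+\sqrt2>2$ and $3(2+\sqrt2)/4<e$. This proves the claim. Define $\beta(a)=w-\eta(1)$, which is continuous by continuous dependence on $\eta(0)$.

Along the path, almost everywhere,
\[
\frac{d}{dt}\big(-\eta e^{-2v}\big)=e^{-2v}\big(2u\dot v-u^2(1+\dot v)\big)
\le e^{-2v}\frac{\dot v^2}{1+\dot v}=e^{-2v}\ell(1+\dot v).
\]
Integrating and using $\eta(\sigma)\le\eta(1)$ gives \eqref{eq.pathw}. For the last statement, drop $\beta$ from \eqref{eq.pathw} and take $w=(1-e^{2v(0)})/2$. This gives $A\ge\sinh^2v(0)\ge v(0)^2$.
\end{proof}

A slack pool drains a backlog even when it receives its equilibrium load, and this calls for two further estimates. For $0<\rho\le1$, let
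\[
L=(1-\rho)\Big(1-\frac{\rho(1+\rho)^2}{4}\Big),\qquad b=\Big[\frac\rho2-\rho^4\Big]^+.
\]

\begin{lemma}\label{le.slack}
Let $0<\rho<1$, $v\ge0$ and $a>0$. Then $L>b$, and
\begin{align}
\rho\Psi(a,v)&\ge\rho^4\Psi(\rho a,v)+(1-\rho^4)(\rho a-1)+L,\label{eq.sl1}\\
\Psi(a,v)&\ge-v^2/2.\label{eq.sl2}
\end{align}
\end{lemma}

\begin{proof}
Direct expansion gives
\[
\rho\Psi(a,v)-\rho^4\Psi(\rho a,v)-(1-\rho^4)(\rho a-1)
=(1-\rho)\Big[1-\rho e^{-2v}\Big(\frac{1+\rho}{a}-\frac1{a^2}\Big)\Big].
\]
The inner parenthesis is at most $(1+\rho)^2/4$, which proves \eqref{eq.sl1}. Next, $\Psi(a,v)<0$ only if $a=e^{-\xi}$ with $0<\xi<v$. In that case
\[
-\Psi(a,v)=(1-e^{-\xi})(1-e^{-2(v-\xi)})\le2\xi(v-\xi)\le v^2/2.
\]
Finally, $L>0$ and $4(L+\rho^4-\rho/2)=4+(5\rho^4-7\rho)-\rho^2(1-\rho)$. The minimum of $5\rho^4-7\rho$ is $-\frac{21}4(7/20)^{1/3}>-3.73$, and $\rho^2(1-\rho)\le4/27$. So this expression is positive.
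\end{proof}

\subsection{Pools are dissipative}

Fix a pool $j$ and omit its index. Let $t\ge t_0:=2\max_k1/\kappa_k$. By \eqref{eq.equil}, the weights $x^*_{ij}(t-s)F_{ij}(ds)/(\rho c)$ form a probability measure on the pairs $(i,s)$. We write $\av{\cdot}$ for the corresponding average, in which $a=a_{ij}(t-s)$ and $\hat v=\hat v_{ij}(t-s)$. By \eqref{eq.cond}, each $\hat v$ equals $v(t')$ for some $t'\in[t-1/\kappa,t]$.

Let $cy(t)$ be the arrival rate in \eqref{eq.q}, and let $S(t)=\sum_i\int p_{ij}(t-s)F_{ij}(ds)$ be the supply reaching the pool. Almost everywhere,
\begin{equation}\label{eq.vdot}
y=\rho\av a,\qquad S=c\rho\av{\Psi(a,\hat v)},\qquad \dot v=\kappa\,(y-1)\ind{q>c}.
\end{equation}
On $[t_0/2,\infty)$ the function $y$ is locally bounded and locally bounded away from zero. Define
\begin{align*}
U(q)&=\int_{q^*}^q\Big[\rho^4h\big(\kappa[\xi/c-1]^+-\kappa\mu^*\big)+(1-\rho^4)\ind{\xi>c}\Big]d\xi,\\
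g&=\big(\rho^4e^{-2v}\ell(y)+b\big)\ind{q>c},\qquad G(t)=\kappa\int_{t-1/\kappa}^tg(\xi)\,d\xi,\\
d&=\begin{cases}e^{-2v}\av{\beta(a)}&\text{if }\rho=1,\\ (L-b)\ind{q>c}&\text{if }\rho<1.\end{cases}
\end{align*}
All four are nonnegative, and $U(q)\to\infty$ as $q\to\infty$.

\begin{proposition}\label{pr.diss}
Under the assumptions of Theorem \ref{th.global}, for almost every $t\ge t_0$,
\begin{equation}\label{eq.diss}
S\ \ge\ \frac{d}{dt}U(q)+c\,(g-G+d).
\end{equation}
\end{proposition}

\begin{proof}
For each $(i,s)$ we apply Lemma \ref{le.path} to $v$ on $[t',t]$, with time multiplied by $\kappa$. By \eqref{eq.vdot}, this path has $A=\kappa\int_{t'}^te^{-2v}\ell(y)\ind{q>c}\,d\xi$. Setting $B=\kappa\int_{t'}^t\ind{q>c}\,d\xi\le1$, we have
\begin{equation}\label{eq.AB}
\rho^4A+bB\le G.
\end{equation}

Suppose first that $\rho=1$. Averaging \eqref{eq.path} and using the convexity of $\ell$,
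\[
S/c\ge(y-1)h(v)+e^{-2v}\ell(y)+d-G.
\]
Here $e^{-2v}\ell(y)\ge g$. Also $\frac{d}{dt}U(q)=c\,h(v)\big(y-1+[1-q/c]^+\big)\le c\,h(v)(y-1)$, because $v\le0$ when $q<c$. This proves \eqref{eq.diss}.

Now let $\rho<1$, so that $\mu^*=0$ and $v\ge0$ at all times. If $q(t)>c$, we use \eqref{eq.sl1}, then \eqref{eq.path} with $\rho a$ in place of $a$, and then convexity:
\[
S/c\ge(y-1)\big[\rho^4h(v)+1-\rho^4\big]+\rho^4e^{-2v}\ell(y)+L-G.
\]
The right-hand side equals $c^{-1}\frac{d}{dt}U(q)+g-G+d$.

It remains to consider $\rho<1$ and $q(t)\le c$. At almost all such times $v$, $g$, $d$ and $\frac{d}{dt}U(q)$ vanish, so we need $S\ge-cG$. Lemma \ref{le.path} gives $A\ge\hat v^2$. Since $\dot v\ge-\kappa\ind{q>c}$, we have $\hat v\le B\le1$ and hence $B\ge\hat v^2$. By \eqref{eq.AB} and \eqref{eq.sl2},
\[
G\ge(\rho^4+b)\,\hat v^2\ge\rho\,\hat v^2/2\ge-\rho\Psi(a,\hat v),
\]
and averaging finishes the proof.
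\end{proof}

The terms $g$ and $G$ have the same long-run average, and the supplies cancel across the network by \eqref{eq.lossless}. Consequently the dissipation $d$ is integrable, and Theorem \ref{th.global} follows as shown in Appendix \ref{app.global}.

\subsection{Exponential setup times}

The second model of \cite{pg} keeps the number $z_{ij}\ge0$ of tasks in setup as a state variable:
\begin{equation}\label{eq.z}
\dot z_{ij}=x_{ij}-z_{ij}/\tau_{ij},\qquad \dot q_j=\sum_iz_{ij}/\tau_{ij}-\min(q_j,c_j).
\end{equation}
Its delays are unbounded, but the method still applies with a smaller constant, which we do not claim to be optimal.

\begin{proposition}\label{pr.exp}
Consider \eqref{eq.z} with the rule \eqref{eq.x}, zero ages, and constant, strictly feasible demand. If $0<\kappa_j\tau_{ij}\le1/4$ for all admissible pairs, then every solution converges to the equilibrium of Proposition \ref{pr.eq}, with $z_{ij}\to\tau_{ij}x^*_{ij}$.
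\end{proposition}

See Appendix \ref{app.exp} for the proof.

\section{Optimality of the delay bound}\label{sec.sharp}

\subsection{Time-varying arrival rates}

The constant in \eqref{eq.cond} cannot be increased. The counterexample is a wave that travels around a set of pools, while the mix of types rotates with it.

\begin{theorem}\label{th.sharp}
Let $\alpha>1$, $\kappa_j=1/\epsilon$ and $\theta_{ij}=0$, and let all setup times be deterministic and equal to $\alpha\epsilon$. There is a connected network with smooth, positive, periodic arrival rates for which \eqref{eq.dyn} has an equilibrium with a slack pool and also a nonconstant periodic solution.
\end{theorem}

\begin{proof}
Measure time in units of $\epsilon$, so that setups last $\alpha$ and $\dot v_j=y_j-1$ while $q_j>c_j$. Take pools $j\in\mathbb{Z}/N\mathbb{Z}$ with $c_j=1$ and $\mu_j^*=\epsilon$. Add a reserve pool whose capacity exceeds the total arrival rate, so that its queueing delay stays at zero. There are three kinds of types:
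\begin{itemize}
\item For each pair $j\ne k$, a type of rate $2w_{jk}(t)=2w_{kj}(t)$ that may use $j$ or $k$. It sends $w_{jk}\big(1-\tanh\frac{v_j-v_k}2\big)$ to pool $j$.
\item For each $j$, a type of rate $(1+e)\,o_j(t)$ that may use $j$ or the reserve. It sends $o_j(1-f(v_j))$ to pool $j$, where $f(v)=1-(1+e)/(1+e^{1+v})$.
\item For each pool, a type confined to it. Its rate is $1-\sum_kw_{jk}-o_j$ for pool $j$, and a large constant minus $e\sum_jo_j$ for the reserve.
\end{itemize}
The last kind makes $v=0$ an equilibrium, in which the reserve is slack. While all $v_j>-1$, the dynamics are
\begin{equation}\label{eq.wave}
\dot v_j(t+\alpha)=-\sum_{k\ne j}w_{jk}(t)\tanh\frac{v_j(t)-v_k(t)}2-o_j(t)f(v_j(t)).
\end{equation}

Choose $P\in(1/\alpha,1)$, and then $\omega>0$ so small that $\omega<P\sin\omega\alpha$. Put
\[
\zeta=P+2\gamma-2\omega\sin\omega\alpha-2\ii\omega\cos\omega\alpha .
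\]
For $\gamma=0$ we have $|\zeta|^2=P^2-4P\omega\sin\omega\alpha+4\omega^2<P^2$. So we can fix $\gamma>0$ with $|\zeta|<P$ and $P+2\gamma<1$. Let $K$ be a positive, even trigonometric polynomial with mean one and first Fourier coefficient $|\zeta|/P$. A convex combination of the constant $1$ and a Fej\'er kernel of high degree will do. Take $N\ge\deg K+2$, and define
\[
\psi_l=2\omega t+2\pi l/N,\qquad P_l(t)=\frac PN\,K(\psi_l-\arg\zeta).
\]
Then $\sum_lP_l=P$ and $\sum_lP_le^{\ii\psi_l}=\zeta$ for all $t$.

Now let $\phi_j=\omega t+2\pi j/N$ and $v_j=R\cos\phi_j$, with $0<R<1$. Choose the rates as the following explicit functions of time:
\[
w_{jk}=P_{j+k}\,\frac{(v_j-v_k)/2}{\tanh((v_j-v_k)/2)},\qquad o_j=\gamma\,\frac{v_j}{f(v_j)}.
\]
These are smooth, positive and periodic. Since $f'(0)>1/2$, for small $R$ we have $\sum_kw_{jk}+o_j\le PR/\tanh R+2\gamma<1$, so all arrival rates are positive. Using $\phi_{l-j}=\psi_l-\phi_j$ modulo $2\pi$, the right-hand side of \eqref{eq.wave} equals
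\[
-\frac12\sum_lP_l(v_j-v_{l-j})-\gamma v_j
=\frac R2\big[(\re\zeta-P-2\gamma)\cos\phi_j+\im\zeta\,\sin\phi_j\big]
=-R\omega\sin(\phi_j+\omega\alpha).
\]
This is $\dot v_j(t+\alpha)$, as required. The reserve queue obeys a stable linear equation with periodic input, and we take its periodic solution.
\end{proof}

\subsection{Constant arrival rates}

With constant rates and ages there is more room, at least near equilibrium.

\begin{theorem}\label{th.local}
Let the rates $r_i$ and ages $\theta_{ij}$ be constant. Suppose that $q^*$ is an equilibrium with a slack pool and with $q_j^*\ne c_j$ for all $j$. If $\kappa_jT_j<\pi/2$ for all $j$, then $q^*$ is locally exponentially stable.

Conversely, for every $\alpha>\pi/2$ there is a network with one type, two pools, $\kappa_j=1/\epsilon$, zero ages and setup times $\alpha\epsilon$, in which such an equilibrium is unstable.
\end{theorem}

The first part is proved in Appendix \ref{app.local}. For the second, take $c_1=\delta r$ with $0<\delta<1/2$, and $c_2>r$. Then $\mu_1^*=\epsilon\log((1-\delta)/\delta)>0$ and pool $2$ is slack. Near equilibrium, with time in units of $\epsilon$,
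\begin{equation}\label{eq.wright}
\dot v_1(t)=\frac{1}{\delta+(1-\delta)e^{v_1(t-\alpha)}}-1.
\end{equation}
The linearization $\dot v_1=-(1-\delta)v_1(t-\alpha)$ has a characteristic root with positive real part when $(1-\delta)\alpha>\pi/2$ (see \cite{hale}). This holds for small $\delta$.

\begin{remark}
For constant demand, our results place the best network-independent constant for \emph{global} convergence at or above $1$, and rule out global asymptotic stability beyond $\pi/2$. We do not determine it. As $\delta\to0$, \eqref{eq.wright} becomes Wright's equation, so the value $\pi/2$ would be a network version of the conjecture settled in \cite{vdb}.
\end{remark}

\section{Balancing based on virtual queues}\label{sec.virtual}

Condition \eqref{eq.cond} restricts the gains but not $\epsilon$. By Proposition \ref{pr.eq}, taking $\kappa_j=1/T_j$ and a small $\epsilon$ gives global convergence to a nearly minimal setup cost. The price is a long equilibrium wait, $\mu_j^*=\nu_jT_j/\epsilon$.

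This wait can be moved to a counter, using the reduced-capacity device of \cite{pg} (see also \cite{avq}). Let pool $j$ run a variable $\tilde q_j$ that obeys \eqref{eq.q} with a capacity $\tilde c_j\in(0,c_j)$. The counter is fed by tasks as they finish their setup. The pool publishes $[\tilde q_j/\tilde c_j-1]^+$, which dispatchers use in \eqref{eq.x} in place of $\mu_j$.

\begin{corollary}\label{co.virtual}
Let the demand be constant and strictly feasible for $\tilde c$, and let $\kappa_jT_j\le1$ for all $j$. For every $\epsilon>0$ and every initial condition, the rates converge to the solution $X^*$ of \eqref{eq.opt} with capacities $\tilde c$. Moreover $q_j\to\sum_ix^*_{ij}<c_j$, so no task waits after some finite time.
\end{corollary}

\begin{proof}
Proposition \ref{pr.eq} and Theorem \ref{th.global}, applied to $\tilde q$, give convergence of the rates. The input of the physical queue $j$ then converges to $\sum_ix^*_{ij}\le\tilde c_j<c_j$. Hence $q_j$ eventually stays below $c_j$, where it follows a stable linear equation with a convergent input.
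\end{proof}

This is the kind of guarantee obtained in \cite{pg} for the proximal rule, up to the error $\epsilon\log n\sum_ir_i$ in the setup cost. Here it holds for arbitrary bounded setup times and delayed feedback. Dispatchers keep no state, and pools receive no notice at the time of dispatch.

\section{Numerical example}\label{sec.example}

We evaluate the results on the data of \cite[Section 6]{pg}: $c=(15,10)$, $r=(16,8)$, $\tau_{11}=\tau_{22}=1$, $\tau_{12}=\tau_{21}=2$ and $\epsilon=0.01$. Setup times are deterministic and ages are zero. At equilibrium, pool $1$ is full with $x^*_{11}\approx15$ and $\nu_1\approx0.973$, and pool $2$ is slack.

For $\kappa_j=1/\epsilon$, the linearization is $\dot v_1=-6.25\,v_1(t-1)$, up to corrections with coefficients below $10^{-80}$. Since $6.25>\pi/2$, this equilibrium, which attracts all trajectories of the undelayed model, is unstable. For $\kappa_j=1/2$, Theorem \ref{th.global} restores global convergence to the same rates, with a wait of about $195$ time units at pool $1$. Adding counters with $\tilde c=0.99\,c$, Corollary \ref{co.virtual} gives $q\to q^*\approx(14.85,9.15)$ and no waiting.

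\section{Conclusion}\label{sec.concl}

For constant, strictly feasible demand, soft-min load balancing converges globally once each pool keeps its gain at or below the inverse of its own delay bound. The size, shape and load of the network play no role in this condition. The same holds when the mix of types varies around a fixed equilibrium, and in that setting the condition is the best possible. Two questions remain open: whether $\pi/2$ is the global threshold for constant demand, and what can be said when varying demand admits no constant equilibrium.

\begin{appendices}

\section{Proof of Theorem \ref{th.global}}\label{app.global}

For $t\ge t_0$, consider the locally absolutely continuous function
\begin{equation}\label{eq.V}
V(t)=\sum_jU_j(q_j(t))+\sum_jc_j\kappa_j\int_0^{1/\kappa_j}\!\!\int_{t-s}^tg_j(\xi)\,d\xi\,ds
+\sum_{i,j}\int\!\!\int_{t-s}^tp_{ij}(\xi)\,d\xi\,F_{ij}(ds).
\end{equation}
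The last sum is the supply carried by tasks in setup. Its derivative is $\sum_{i,j}p_{ij}-\sum_jS_j=-\sum_jS_j$, by \eqref{eq.lossless}. The second sum has derivative $\sum_jc_j(g_j-G_j)$. Proposition \ref{pr.diss} therefore gives
\[
\dot V\le-\sum_jc_jd_j\quad\text{a.e.}
\]
The first two sums in \eqref{eq.V} are nonnegative and the third is bounded. It follows that $q$ is bounded and that $\int_{t_0}^\infty d_j\,dt<\infty$ for all $j$. In particular $v_j$ and $\lambda_i$ are bounded, and the $a_{ij}$ stay in a compact subset of $(0,\infty)$.

Call a function $f$ \emph{negligible} if $\int_t^{t+1}|f|\to0$ as $t\to\infty$. A negligible Lipschitz function tends to zero. If $j$ is slack, integrability of $d_j$ means that the set of times with $v_j\ne0$ has finite measure. Since $v_j$ is Lipschitz, $v_j\to0$. We now show that $\lambda_i-v_j$ is negligible for every admissible pair.

Let $j$ be full. The functions $e^{-2v_j}$ and $x^*_{ij}$ are bounded away from zero, so Fubini's theorem gives $\int_{t_0}^\infty\beta(a_{ij})\,dt<\infty$. As $\beta$ is continuous and vanishes only at $1$, the set where $|a_{ij}-1|$ exceeds any given positive number has finite measure. Thus $a_{ij}-1$ is negligible. By \eqref{eq.vdot}, so are $y_j-1$ and $\dot v_j$. The ages are bounded, hence $\hat v_{ij}-v_j\to0$. By \eqref{eq.a}, $\lambda_i-v_j=\log a_{ij}+\hat v_{ij}-v_j$ is negligible.

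Let $j$ be slack, and consider the identity $\sum_k\delta^*_{ik}(a_{ik}-1)=0$. The terms with $k$ full are negligible. For $k$ slack we have $a_{ik}-e^{\lambda_i}\to0$, and there is at least one such term. So $e^{\lambda_i}-1$ is negligible, and therefore so are $\lambda_i$ and $\lambda_i-v_j$.

The graph is connected and contains a slack pool. Hence every $v_j$ is negligible, and so tends to zero. Then $a_{ij}\to1$ by \eqref{eq.a}, which gives $x_{ij}-x_{ij}^*\to0$ and $y_j\to\rho_j$. As in \cite{pg}, we finish by writing \eqref{eq.q} as $\dot q_j=-q_j+c_j(y_j+\mu_j)$. The input of this stable linear equation tends to $c_j(\rho_j+\mu^*_j)=q_j^*$, so $q_j\to q_j^*$. \qed

\section{Proof of Proposition \ref{pr.exp}}\label{app.exp}

All $z_{ij}$ are positive at positive times, so we may assume that $z_{ij}(0)>0$. For $t<0$ put $x_{ij}(t)=z_{ij}(0)/\tau_{ij}$, $q(t)=q(0)$ and $g_j(t)=0$. Then \eqref{eq.q} holds for $t\ge0$, with exponential $F_{ij}$. Define $p_{ij}=x^*_{ij}\Psi(a_{ij},v_j)$ for all real $t$. This function is bounded, and \eqref{eq.lossless} holds for $t\ge0$.

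We need a version of Lemma \ref{le.path} for paths of any length $\sigma$. Write $N_0=e^{-2v(0)}$ and $N_1=e^{-2v(\sigma)}$. By the Cauchy--Schwarz inequality,
\[
\frac{(N_0-N_1)^2}4\le A\int_0^\sigma e^{-2v}(1+\dot v)\,dt
\le Ae^{2\sigma}\int_0^\sigma e^{-2(v+t)}(1+\dot v)\,dt\le\frac{Ae^{2\sigma}N_0}2.
\]
Consequently,
\begin{align*}
e^{2\sigma}A-(w-w^2)N_0+wN_1&\ge\Big(\frac12-w+w^2\Big)N_0+\frac{N_1^2}{2N_0}-(1-w)N_1\\
&\ge\Big(\sqrt{(1-w)^2+w^2}-(1-w)\Big)N_1.
\end{align*}
Thus \eqref{eq.pathw}, and with it both conclusions of Lemma \ref{le.path}, hold with $e^{2\sigma}A$ in place of $A$ and with the last parenthesis as $\beta$.

The weights in $\av\cdot$ are now constant in time. Redefine
\[
G(t)=\Big\langle\kappa e^{2\kappa s}\int_{t-s}^tg(\xi)\,d\xi\Big\rangle .
\]
Replace $A$ and $B$ by $e^{2\kappa s}A$ and $e^{2\kappa s}B$ in the proof of Proposition \ref{pr.diss}, with the integrals defining them restricted to nonnegative times. Then \eqref{eq.AB} holds after averaging, which is all that is used. In the last case of that proof, $\hat v\le B\le\kappa s$ gives $\hat v^2\le e^{2\kappa s}B$. So \eqref{eq.diss} remains valid for $t\ge0$.

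In \eqref{eq.V}, replace the term of pool $j$ in the second sum by
\[
c\Big\langle\kappa e^{2\kappa s}\int_0^s\!\!\int_{t-s'}^tg(\xi)\,d\xi\,ds'\Big\rangle .
\]
An exponential variable $s$ with mean $\tau\le1/(4\kappa)$ satisfies $\mathbb{E}[\kappa se^{2\kappa s}]=\kappa\tau/(1-2\kappa\tau)^2\le1$. Hence this term is finite, and its derivative $c\big(\av{\kappa se^{2\kappa s}}g-G\big)$ is at most $c(g-G)$. The third sum in \eqref{eq.V} is still bounded, because the means $\tau_{ij}$ are finite. The argument of Appendix \ref{app.global}, now with $\hat v_{ij}=v_j$, gives $v\to0$ and $x_{ij}\to x^*_{ij}$. Then $z_{ij}\to\tau_{ij}x^*_{ij}$ by \eqref{eq.z}, and $q\to q^*$ as before. \qed

\section{Proof of Theorem \ref{th.local}}\label{app.local}

Near $q^*$ the dynamics are smooth. Slack pools have $v_j=0$, and their queues are stable linear systems that do not affect the routing. By the principle of linearized stability \cite{hale}, it suffices to show that all characteristic roots of the system of full pools have negative real part.

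Let $s$ be a root, with complex amplitudes $v\ne0$, where $v_j=0$ for slack pools. Let $u_{ij}$ be the amplitude of $a_{ij}-1$. We denote setup times by $\sigma$, and write $\av\cdot_j$ for the average with weights $x^*_{ij}F_{ij}(d\sigma)/c_j$. Linearizing \eqref{eq.a} and \eqref{eq.vdot},
\[
u_{ij}=\lambda_i-e^{-s\theta_{ij}}v_j,\qquad\sum_jx^*_{ij}u_{ij}=0,\qquad
sv_j=\kappa_j\av{e^{-s\sigma}u}_j\quad\text{for full }j.
\]
We have $u\ne0$. Otherwise $\lambda_i=e^{-s\theta_{ij}}v_j$ on all admissible pairs, and connectivity to a slack pool forces $v=0$. Multiplying the first relation by $x^*_{ij}\bar u_{ij}$ and summing,
\begin{equation}\label{eq.energy}
0<\sum_{i,j}x^*_{ij}|u_{ij}|^2=-\sum_{j\text{ full}}c_jv_j\av{e^{-s\theta}\bar u}_j .
\end{equation}
If $s=0$, then $\av u_j=0$, which contradicts \eqref{eq.energy}. If all delays vanish, the right-hand side is $-\bar s\sum_jc_j|v_j|^2/\kappa_j$, so $s<0$. Now multiply all delays by a common factor in $[0,1]$, keeping $x^*$ fixed. Roots in the closed right half-plane stay bounded and move continuously. It therefore remains to exclude $s=\ii\omega$ with $\omega>0$.

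Let $k=\frac2\pi\max_j\kappa_jT_j<1$ and $M=1+2\ii/\pi$. This multiplier is the one underlying Vinnicombe's argument \cite{vinn}. For a full pool put $Y=\pi k\omega/(2\kappa_j)$ and $C=\pi M/(2\ii Y)$, so that $M\kappa_j/(\ii\omega)=kC$. We claim that
\begin{equation}\label{eq.claim}
\re\big[C\av{e^{-\ii\omega\theta}\bar u}_j\av{e^{-\ii\omega\sigma}u}_j\big]\ge-\av{|u|^2}_j .
\end{equation}
Given this, multiply \eqref{eq.energy} by $M$ and take real parts. We obtain $\sum x^*_{ij}|u_{ij}|^2\le k\sum x^*_{ij}|u_{ij}|^2$, a contradiction.

To prove \eqref{eq.claim}, let $\vartheta=\omega(\sigma+\theta)\in[0,Y]$, $\varphi=\av{e^{-\ii\vartheta}}_j$ and $\zeta=C\varphi$. The bracket in \eqref{eq.claim} is the quadratic form of a rank-one operator with norm $|C|$ and trace $\zeta$. Every nonzero eigenvalue of its Hermitian part is one of
\[
\tfrac12\Big(\re\zeta\pm\sqrt{(\re\zeta)^2+|C|^2(1-|\varphi|^2)}\Big).
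\]
These are at least $-1$ provided that $|C|^2(1-|\varphi|^2)\le4(1+\re\zeta)$.

The function $\vartheta+\cos\vartheta-\frac\pi2\sin\vartheta$ is nonnegative on $[0,\infty)$. Indeed, it decreases to zero on $[0,\pi/2]$, increases on $[\pi/2,3\pi/2]$, and is at least $\pi-1$ afterwards. Therefore
\[
1+\re\zeta=1+\frac{\av{\cos\vartheta-\frac\pi2\sin\vartheta}_j}{Y}\ge\frac{\av{Y-\vartheta}_j}{Y}.
\]
On the other hand, $1-|\varphi|^2$ is the variance of $e^{-\ii\vartheta}$, so
\[
1-|\varphi|^2\le\av{|e^{-\ii\vartheta}-e^{-\ii Y}|^2}_j\le\av{(Y-\vartheta)^2}_j\le Y\av{Y-\vartheta}_j .
\]
Since $|C|^2=(1+\pi^2/4)/Y^2<4/Y^2$, the claim follows. \qed

\end{appendices}

\end{document}
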